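# Unit stepsize for the Newton method in a full neighborhood of a simple singular solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Izmailov and Solodov proved that the Newton method with Armijo linesearch ultimately takes unit steps and converges with ratio 1/2 to a singular solution satisfying a 2-regularity condition, provided it starts in a certain starlike set. Such a set may miss an open part of every neighborhood of the solution. We pass to a full neighborhood when the Jacobian has corank one at the solution. The algorithm and the smoothness and 2-regularity assumptions are unchanged. We require in addition that the null line carry no other solution, even asymptotically at infinity, which is automatic for quadratic equations. Then every run started near the solution either lands exactly on a point with singular Jacobian, or converges to the solution. In the latter case it ultimately takes unit steps if and only if the Newton directions tend to zero. For polynomial equations, almost every such run converges. Under a further condition on the second derivative, generic for two variables but not for more, unit steps and the ratio 1/2 are obtained from almost every point of the neighborhood, and the sections of the exceptional set along the null direction have Hausdorff dimension zero. For every corank greater than one, we give a quadratic equation on which the method stalls from open sets arbitrarily close to the solution.

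**Keywords** Nonlinear equation · Newton method · singular solution · 2-regularity · linesearch · unit stepsize · domain of convergence

**Mathematics Subject Classification** 65H10

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^p$, $p\ge2$, be continuously differentiable. We study the equation
$$\Phi(u)=0\tag{1}$$
and the Newton method, whose direction $v^k$ at an iterate $u^k$ is determined by
$$\Phi(u^k)+\Phi'(u^k)v=0.\tag{2}$$
The next iterate is $u^k+\alpha_kv^k$, with $\alpha_k$ found by backtracking on the residual. Our subject is the behavior of this process near a solution $\bar u$ at which $\Phi'(\bar u)$ is singular.

We first fix the terminology. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. Then *2-regularity* at $\bar u$ in a direction $v$ means invertibility of $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$. We call $\bar u$ a *simple singular solution* if $\ker\Phi'(\bar u)$ is spanned by one vector $\bar v\ne0$ and $\Phi$ is 2-regular in this direction, that is, $\Pi\Phi''(\bar u)[\bar v,\bar v]\ne0$. A set is *starlike* with respect to $\bar u$ if it is a union of segments $(\bar u,u]$. It is *asymptotically dense* if the directions of these segments include an open dense subset of the unit sphere.

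Suppose that $\Phi$ is 2-regular in some direction from $\ker\Phi'(\bar u)$. Griewank [5] showed that the method with unit steps converges with ratio 1/2 from an asymptotically dense starlike set. Extensions to weaker smoothness and to perturbed methods are given in [10] and [7]. This convergence pattern is the basis of acceleration techniques [4, 6, 8], so it matters whether linesearch preserves it. Fischer, Izmailov and Solodov [3, Theorem 1] proved that it does, again on an asymptotically dense starlike set. Fischer, Izmailov and Jelitte [2] treated acceptance of the unit step when $\Phi'$ is only strongly semismooth. To our knowledge, all results of this kind confine the starting point to conical or starlike domains.

The segments forming such a domain shrink near the excluded directions. In particular, the theory leaves out the points close to the singular set of $\Phi'$, where Newton directions can be arbitrarily long and linesearch is most needed. Damped Newton methods are known to be capable of converging to singular points that are not solutions [1, 9, 11]. For the undamped method in two complex variables, Yamagishi [12] found another phenomenon outside the starlike domain: a Cantor family of manifolds from which convergence is quadratic.

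Our main result, Theorem 1, concerns the algorithm of [3] in a full neighborhood of a simple singular solution. It uses the smoothness assumption of [3] and a condition (A2) that excludes other solutions along the null line. Every run that does not land exactly on a singular point converges to $\bar u$, and for polynomial equations this covers almost all starting points. Under an additional condition (A3) on $\Pi\Phi''(\bar u)$, the whole conclusion of [3, Theorem 1] holds for almost every point of the neighborhood. If the quadratic form $\Pi\Phi''(\bar u)$ is definite, it holds for every point with nonsingular Jacobian. Condition (A3) is generic for $p=2$. For $p\ge3$ it is open but not generic, and without it we prove only a criterion for acceptance of the unit step.

Section 2 contains the algorithm and the result of [3] that we use. Section 3 classifies convergent runs and shows by examples what obstructs a theorem on a full neighborhood; in particular, there is no such theorem for higher corank. The main analysis is in Section 4. Section 5 returns to the test problems of [3].

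## 2 Preliminaries

All norms are Euclidean. Our standing assumption is the following.

**(A1)** $\Phi(\bar u)=0$, the mapping $\Phi$ is twice differentiable near $\bar u$, and $\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)$ as $u\to\bar u$.

**Algorithm 1** Fix $\sigma\in(0,3/4)$, $\theta\in(0,1)$ and $u^0\in\mathbb R^p$. For $k=0,1,\ldots$:

1. Stop if $\Phi(u^k)=0$ or $\Phi'(u^k)$ is singular.
2. Find $v^k$ from (2).
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\ldots\}$ satisfying
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|.\tag{3}$$
4. Put $u^{k+1}=u^k+\alpha_kv^k$.

This is the method of [3], with the convention that it stops where the Newton direction is not uniquely defined. The sequence it generates, finite or infinite, is called a *run*. A step with $\alpha_k<1$ is *damped*. We distinguish three types of infinite runs converging to $\bar u$.

- **Type I.** $\alpha_k=1$ for all large $k$, $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2$, and $(u^k-\bar u)/\|u^k-\bar u\|$ converges to an element of $\ker\Phi'(\bar u)$.
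- **Type II.** $\alpha_k=1$ for all large $k$, and $\|u^{k+1}-\bar u\|=O(\|u^k-\bar u\|^2)$.
- **Type III.** Infinitely many steps are damped, and $\|v^k\|$ is bounded away from zero along these steps.

The conclusion of [3, Theorem 1] is that the run has type I. We need only the following part of that work. It is obtained by applying [3, Proposition 3] with the target cone supplied by [3, Proposition 1].

**Proposition 1** ([3]) *Assume (A1), and let $\Phi$ be 2-regular at $\bar u$ in a unit direction $\bar v\in\ker\Phi'(\bar u)$. Then there are $\varepsilon,\delta>0$ such that the run has type I whenever*
$$0<\|u^0-\bar u\|\le\varepsilon,\qquad\left\|\frac{u^0-\bar u}{\|u^0-\bar u\|}-\bar v\right\|\le\delta.$$

When discussing a single step we drop the index, and write $u^+=u+\alpha v$, $r=\|\Phi(u)\|$ and $r^+=\|\Phi(u^+)\|$. By (3), $r^+<r$. The next lemma is a version of the usual lower bound for Armijo stepsizes.

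**Lemma 1** *Assume (A1), and let $M>0$. There are $\bar r,c,C>0$ such that every step with $r\le\bar r$, $\|u-\bar u\|\le Mr$ and $\|u^+-\bar u\|\le Mr$ satisfies $\alpha\|v\|\le2Mr$, and:*

*(a) if $\alpha=1$, then $r^+\le Cr^2$;*

*(b) if $\alpha<1$, then $\alpha\|v\|^2\ge cr$ and $\|v\|\ge c$.*

*Proof* The bound on $\alpha\|v\|$ is the triangle inequality. By (A1), $\Phi'$ has a Lipschitz constant $L>0$ near $\bar u$. If $0<\beta\le\min\{1,\alpha/\theta\}$, then $u+\beta v$ lies within $(M+2M/\theta)r$ of $\bar u$. Hence, for small $\bar r$,
$$\|\Phi(u+\beta v)\|\le(1-\beta)r+\tfrac L2\beta^2\|v\|^2.\tag{4}$$
Taking $\beta=1$ gives (a). In case (b), the value $\beta=\alpha/\theta$ was rejected, so (4) yields $\alpha\|v\|^2>2\theta(1-\sigma)r/L$. Dividing by $\alpha\|v\|\le2Mr$ bounds $\|v\|$ from below. □

## 3 Behavior of linesearch outside the starlike domain

We begin with a statement for arbitrary corank and arbitrary starting points.

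**Proposition 2** *Assume (A1), and let an infinite run converge to $\bar u$. Let $D$ be the set of those accumulation points of $(u^k-\bar u)/\|u^k-\bar u\|$ that lie in $\ker\Phi'(\bar u)$. If $\Phi$ is 2-regular in some direction from $D$, the run has type I. If $D$ is empty, it has type II or III.*

*Proof* In the first case, Proposition 1 applies to some iterate. In the second, $\|\Phi'(\bar u)(u^k-\bar u)\|/\|u^k-\bar u\|$ is eventually bounded away from zero. Hence $\|u^k-\bar u\|\le M\|\Phi(u^k)\|$ for some $M$ and all large $k$. As the residuals decrease, Lemma 1 applies to all late steps. If infinitely many of them are damped, the run has type III. Otherwise, eventually
$$\|u^{k+1}-\bar u\|\le MC\|\Phi(u^k)\|^2=O(\|u^k-\bar u\|^2).\qquad\square$$

Thus every infinite run converging to a simple singular solution has one of the three types. Types II and III do occur.

**Example 1** Let $u=(x,y)\in\mathbb R^2$ and $\Phi(u)=(x+x^2,\,(y^2-x^2)/2)$. The origin is a simple singular solution, and
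$$x^+=x-\alpha\frac{x+x^2}{1+2x},\qquad y^+=\Big(1-\frac\alpha2\Big)y-\frac{\alpha x^2}{2(1+2x)y}.\tag{5}$$
If $x=y>0$ is small, the unit step gives $x^+=y^+=x^2/(1+2x)$ and is accepted. The run has type II.

Now let $\theta=1/2$, and let $x_0>0$ be small. Prescribe $\alpha_k=1$ for odd $k$. For even $k$, let $\alpha_k$ be the largest power of $1/2$ not exceeding $x_k^3$. The first formula in (5) then defines $x_k\downarrow0$. Put
$$I_k=[-\alpha_kx_k,\,-\alpha_kx_k/4]\quad(k\text{ even}),\qquad I_k=[0.9x_k,\,1.1x_k]\quad(k\text{ odd}).$$
For even $k$, the second formula in (5) sends the endpoints of $I_k$ to $x_k/2+O(x_k^2)$ and $2x_k+O(x_k^2)$. For odd $k$, it sends them below $-0.09x_k$ and above $0.09x_k$. So the image of $I_k$ contains $I_{k+1}$, and by compactness some $y_0$ gives $y_k\in I_k$ for all $k$.

We check that linesearch selects the prescribed stepsizes. For odd $k$ this follows from $\|\Phi(u^{k+1})\|=O(x_k^2)$ and $\|\Phi(u^k)\|\ge x_k$. For even $k$, let $(\hat x,\hat y)$ be the trial point for $\alpha=2^i\alpha_k\le1$. The squared left side of (3) minus the squared right side equals
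$$\tfrac14\big((\hat y^2-\hat x^2)^2-x_k^4\big)+O(2^ix_k^5).$$
For $i=0$ this is negative, because $|\hat y^2-\hat x^2|\le x_k^2/4$. For $i\ge1$ we have $0<\hat x\le x_k$ and $\hat y\ge2^iy_{k+1}$. Then $\hat y^2-\hat x^2\ge4^ix_k^2/2$, and the expression is positive. The run has type III.

We turn to the reasons why a run started near $\bar u$ may fail to converge to it. The first is a jump to another solution.

**Example 2** Let $\Phi(x,y)=(x,\,(x^2+y^2-y^3)/2)$. The origin is a simple singular solution, and $(0,1)$ is a nonsingular one. If $y>0$ is small and $x^2=2y(1-y)^2$, the unit step leads exactly to $(0,1)$. Runs from nearby points converge to $(0,1)$ as well.

For solutions of corank one, the following condition will be shown to prevent such jumps.

**(A2)** Every sequence $\{\xi^i\}\subset\mathbb R^p$ satisfying
$$\Phi(\xi^i)\to0,\qquad\frac{\operatorname{dist}(\xi^i-\bar u,\ker\Phi'(\bar u))}{1+\|\xi^i-\bar u\|}\to0$$
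converges to $\bar u$.

It holds if $\bar u$ is the only solution in $\bar u+\ker\Phi'(\bar u)$ and $\|\Phi\|$ is bounded away from zero outside a bounded set. It also holds at every simple singular solution of a quadratic equation. Indeed, along a subsequence staying away from $\bar u$, the directions of $\xi^i-\bar u$ would approach the null line. Then $\Pi\Phi(\xi^i)=\frac12\Pi\Phi''(\bar u)[\xi^i-\bar u,\xi^i-\bar u]$ could not tend to zero.

The second reason is stalling. It occurs in every corank greater than one, for all values of $\sigma$ and $\theta$.

**Example 3** Let $u=(x,y_1,y_2)$ and $\Phi(u)=(x,H(u))$, where
$$H(u)=\big((y_1^2-y_2^2)/2+xy_1-2x^2,\ \ y_1y_2-xy_2+x^2\big).$$
Here $\Phi(u)\to0$ implies $u\to0$, so (A2) holds at $\bar u=0$. The Jacobian determinant is $d(u)=y_1^2+y_2^2-x^2$, and $\Phi$ is 2-regular in every nonzero direction of $\ker\Phi'(0)=\{x=0\}$. By Euler's identity, the Newton direction is $v=z/d$, where
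$$z(u)=-d(u)u+\big(0,\ \operatorname{adj}(H_y(u))H(u)\big).$$

Fix $t>0$, and consider the points $u_\phi=t(1,\cos\phi,\sin\phi)$, at which $d=0$. At $\phi=0$ we have $\Phi=(t,-t^2/2,t^2)$ and $z=(0,0,2t^3)$, so that $\langle\Phi,\Phi''[z,z]\rangle=2t^8>0$. Also,
$$d'(u_\phi)z(u_\phi)=2t^2\big((\cos2\phi-\cos\phi)H_1+(\sin2\phi+\sin\phi)H_2\big)=6t^4\phi+O(\phi^2).$$

Let $u$ be near $t(1,1,0)$, with $d(u)\ne0$. Since $\Phi$ is quadratic,
$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+\frac{\alpha^2}{2d^2}\Phi''[z,z].$$
Taking the inner product with $\Phi(u)$ shows that (3) forces $\alpha\le\gamma_2d^2<1$, with a constant $\gamma_2$. By the triangle inequality, (3) holds when $\alpha/d^2$ is below some positive constant. So the accepted stepsize is $\gamma d^2$, with $\gamma$ in a fixed interval $[\gamma_1,\gamma_2]\subset(0,\infty)$. Therefore
$$u^+=u+\gamma d(u)z(u),\qquad d(u^+)=d(u)\big(1+\gamma d'(u)z(u)+O(d(u))\big).$$

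Choose $\phi<0$ so close to zero that these formulas hold near $u_\phi$ and $-1<\gamma_2d'(u_\phi)z(u_\phi)<0$. On a small ball around $u_\phi$, the ratio $d(u^+)/d(u)$ stays in a compact subinterval of $(0,1)$. The steps made in this ball thus have total length $O(|d(u^0)|)$. Consequently, every run started close enough to $u_\phi$ with $d(u^0)\neq0$ stays in the ball and converges to a singular point that is not a solution. Since $t$ is arbitrary, such open sets of starting points lie in every neighborhood of $\bar u$.

For corank $m>2$, append the components $y_3^2/2,\ldots,y_m^2/2$ and take $y_3=\dots=y_m=t$ in $u_\phi$. With the same $d$, the new components of $z$ are $-dy_i/2$, and the argument is unchanged. The mapping is 2-regular in the null directions with all $y_i\neq0$.

The third reason is landing exactly on a singular point. Under (A1) and (A2) alone, this can happen on sets of positive measure.

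**Example 4** Let $\Phi_0(x,y)=(x,y^2/2)$. For large $i$, put $t_i=4^{-i}$, $b_i=2t_i^9$, and
$$\Psi_i(x,y)=\Big(x-b_i,\ \frac{(t_i-b_i)y^2}{2(x-b_i)}\Big).$$
Let $\chi_i$ be a rescaled copy of a fixed smooth cutoff function, supported in the disc of radius $t_i^3$ around $(t_i,0)$ and equal to 1 on the disc of half that radius. The second derivatives of $\chi_i(\Psi_i-\Phi_0)$ are $O(t_i^2)$. So $\Phi=\Phi_0+\sum_i\chi_i(\Psi_i-\Phi_0)$ satisfies (A1) and (A2) at the simple singular solution $0$. As $\Psi_i$ is homogeneous of degree one in $(x-b_i,y)$, the unit step from any point of the smaller disc with $y\ne0$ leads to $(b_i,0)$. It is accepted, and $\Phi'(b_i,0)$ is singular.

We exclude this either by analyticity, or by the following condition on a simple singular solution.

**(A3)** If $\Pi\Phi''(\bar u)[v,\bar v]=0$ and $\Pi\Phi''(\bar u)[v,v]=0$, then $v=0$.

The two equations describe the two families of directions excluded in [3, Theorem 1], and (A3) says that they have no common direction. For $p=2$ it means that the quadratic form $\Pi\Phi''(\bar u)$ is nondegenerate. Example 1 satisfies (A1)–(A3), so even then the exceptional starting points need not be singular.

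## 4 Convergence and unit steps from a full neighborhood

In this section (A1) holds and $\bar u$ is a simple singular solution.

Algorithm 1 commutes with invertible affine changes of $u$, and is unaffected by orthogonal transformations of the values of $\Phi$. These operations also preserve (A1)–(A3) and the three types. We may therefore write $\Phi=(F,g)$, with $g$ scalar, $g'(\bar u)=0$ and $g''(\bar u)[\bar v,\bar v]=1$. The hyperplane $\{v: g''(\bar u)[\bar v,v]=0\}$ is complementary to $\bar v$, so $F'(\bar u)$ maps it bijectively onto $\mathbb R^{p-1}$. This gives coordinates $x$ on it. With $y$ the coordinate along $\bar v$, we obtain $\bar u=0$, $u=(x,y)$, $\bar v=(0,1)$, and
$$F(u)=x+O(\|u\|^2),\qquad g(u)=\tfrac12\big(y^2+q(x)\big)+O(\|u\|^3),\tag{6}$$
where $q(x)=\langle Qx,x\rangle$ with a symmetric $Q$. Condition (A3) says that $q$ is positive or negative definite.

Near $0$, define
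$$w=F_x^{-1}F,\qquad a=-F_x^{-1}F_y,\qquad s=g_y+g_xa,\qquad h=g-g_xw.$$
Then $\det\Phi'=s\det F_x$, so $\Phi'$ is singular exactly where $s=0$. Elsewhere, block elimination in (2) gives $v=(-w+\eta a,\,\eta)$ with $\eta=-h/s$. Hence
$$y^+=y+\alpha\eta,\qquad x^+=x-\alpha w+(y^+-y)a.\tag{7}$$
By (A1) and (6), these four functions are differentiable, and
$$\begin{aligned}
w&=x+O(\|u\|^2),& w'&=(I,0)+O(\|u\|),\\
a&=O(\|u\|),& a'&=O(1),\\
s&=y+O(\|u\|^2),& s'&=(0,1)+O(\|u\|),\\
h&=\tfrac12(y^2-q(x))+O(\|u\|^3),\quad& h'&=(-Qx,y)+O(\|u\|^2).
\end{aligned}\tag{8}$$
For $P=sy-h$ this yields
$$P=\tfrac12(y^2+q(x))+O(\|u\|^3),\qquad P'=(Qx,y)+O(\|u\|^2).\tag{9}$$
A unit step satisfies $sy^+=P$.

We also have $\|\Phi(u)\|\ge c\|u\|^2$ near $0$. This follows from the first relation in (6) when $\|x\|$ exceeds a large multiple of $\|u\|^2$, and from the second one otherwise.

Fix an open ball $\mathscr O$ around $0$ on which all these estimates hold. By Proposition 1 for $\pm\bar v$, we can shrink $\mathscr O$ and fix $\delta>0$ so that every run entering
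$$G=\{u\in\mathscr O\setminus\{0\}:\|x\|\le\delta|y|\}$$
has type I. For $\tau>0$, put
$$V=\{u\in\mathscr O:\|\Phi(u)\|<\tau\},\qquad W=\{u\in V:\|x\|>\delta|y|\}.$$
Then $V\subset G\cup W\cup\{0\}$, and the neighborhood $V$ shrinks to $0$ as $\tau\to0$.

All statements below are for sufficiently small $\tau$. The positive constants $c$, $C$, and those implied by $O(\cdot)$ and $\asymp$, depend neither on $\tau$ nor on the points involved. Here $A\asymp B$ means $cB\le A\le CB$. By (6),
$$\|u\|\asymp\|x\|\asymp\|\Phi(u)\|\qquad(u\in W).\tag{10}$$

Call a step *inner* if $u\in W$ and $u^+\in W\cup\{0\}$. By (10), Lemma 1 applies to inner steps. The next lemma shows that damped inner steps move rapidly away from the singular set. We write $s=s(u)$ and $s^+=s(u^+)$.

**Lemma 2** *A unit inner step satisfies*
$$\|u^+\|\le Cr^2,\qquad y^2+q(x)=O(r^3).\tag{11}$$
*A damped inner step satisfies*
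$$|\eta|\ge c,\quad\alpha\le Cr,\quad|y|\le Cr^2,\quad r^+\asymp r,\quad|s^+|\asymp\alpha|\eta|\ge c\,\frac{|s|}r.\tag{12}$$

*Proof* For a unit step, Lemma 1(a) and (10) give $\|u^+\|\le Cr^2$. Then $P=sy^+=O(r^3)$, and (9) completes (11).

Let $\alpha<1$. By (8), $|\eta|\le\|v\|\le Cr+2|\eta|$. Lemma 1 therefore gives
$$|\eta|\asymp\|v\|\ge c,\qquad\alpha|\eta|\le Cr,\qquad\alpha\eta^2\ge cr.$$
In particular $\alpha\le Cr$. As $|h|\le Cr^2$, we have $|s|\le Cr^2/|\eta|$. It follows that $|y|\le|s|+Cr^2\le Cr^2$, and that
$$\alpha|\eta|\ge cr/|\eta|\ge c|s|/r.$$
By the mean-value theorem and (8),
$$s^+=s+\alpha\eta+O(r\alpha\|v\|)=\alpha\eta(1+O(r)).$$
Finally, (7) gives $x^+=x+O(r^2)$, so $r^+\asymp r$ by (10). □

This rules out stalling.

**Proposition 3** *An infinite run consisting of inner steps contains infinitely many unit steps and converges to $0$. After its $n$th unit step, the iterates satisfy*
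$$\|u^k\|\le C2^{-2^n}.\tag{13}$$

*Proof* By (12), each damped inner step at least doubles $|s|>0$. As $s$ is bounded on $W$, every string of consecutive damped steps is finite. A unit inner step satisfies $r^+\le C_0r^2$ with a fixed $C_0$, and we may assume $C_0\tau\le1/2$. Since residuals decrease, $C_0\|\Phi(u^k)\|\le2^{-2^n}$ after $n$ unit steps. Now use (10). □

Let $E_0$ be the set of points of $W\cup\{0\}$ whose runs, finite or infinite, contain only inner steps. We show that $E_0$ is small under (A3). The tools are an invariant cone and a symbolic coding, which are standard in hyperbolic dynamics. The coding of unit steps by two symbols parallels the Cantor structure in [12]. Damped steps require infinitely many symbols.

Assume (A3), so that $|q(x)|\asymp\|x\|^2$, and put $\mu=|s|/r$ on $W$. For a unit inner step, (11) and (8) give
$$|y|\asymp r,\qquad s=y(1+O(r)),\qquad\mu\asymp1.\tag{14}$$
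For a damped inner step, (8) and (12) give $|h|\asymp r^2$. Since $|s|\,|s^+|\asymp\alpha|s\eta|=\alpha|h|$, we obtain
$$\mu\mu^+\asymp\alpha,\qquad\mu^+\ge c\mu/r.\tag{15}$$

The *label* of an inner step is the integer $j\ge1$ if $\alpha=\theta^j$, and the sign of $y$ if $\alpha=1$. For two points $u$ and $\tilde u$, we mark quantities at $\tilde u$ by a tilde and write $\Delta y=y-\tilde y$, and so on. Given $\kappa\in(0,1]$, call the pair *vertical* if $\|\Delta x\|\le\kappa|\Delta y|$.

**Lemma 3** *Assume (A3). There is $\kappa\in(0,1]$ with the following property for all small $\tau$. If the steps from a vertical pair $u,\tilde u$ are inner and have the same label, then the pair $u^+,\tilde u^+$ is vertical, and*
$$|\Delta y^+|\ge\tfrac12|\Delta y|\quad(\alpha=1),\qquad|\Delta y^+|\ge\Big(\frac{\mu^+\tilde\mu^+}{\mu\tilde\mu}\Big)^{1/4}|\Delta y|\quad(\alpha<1).\tag{16}$$

*Proof* We may assume $\tilde r\le r$. The constants below do not depend on $\kappa$.

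Let $\alpha=1$. As $y$ and $\tilde y$ have the same sign, (11) and (14) give
$$cr|\Delta y|\le|y^2-\tilde y^2|\le|q(x)-q(\tilde x)|+Cr^3\le C\kappa r|\Delta y|+Cr^3.$$
For small $\kappa$ this implies $\|\Delta u\|=O(r^2)$. By (9) and the mean-value theorem,
$$\Delta P=y\Delta y+\langle Qx,\Delta x\rangle+O(r^2|\Delta y|)=y\Delta y\,(1+O(\kappa)+O(r)).$$
On the other hand, $\Delta P=s\Delta y^++\tilde y^+\Delta s$, and $\tilde y^+\Delta s=O(r^2|\Delta y|)$. With (14), we get $\Delta y^+=\Delta y(1+O(\kappa)+O(r))$. Fixing $\kappa$ small, and then $\tau$, proves the first bound in (16).

Let $\alpha<1$. By (12), $\|\Delta u\|\le2|\Delta y|=O(r^2)$. Hence $r$, $\tilde r$, $r^+$ and $\tilde r^+$ are all comparable. From $h=-s\eta$ we have
$$\tilde s\Delta\eta=-\Delta h-\eta\Delta s.$$
Here $\Delta h=O(r|\Delta y|)$, $\Delta s=\Delta y(1+O(r))$ and $|\eta|\ge c$. Thus $|\tilde s\Delta\eta|\ge|\eta\Delta y|/2$, and
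$$|\Delta y^+|\ge\Big(\frac{\alpha|\eta|}{2|\tilde s|}-1\Big)|\Delta y|.$$
By (12), $\alpha|\eta|/|\tilde s|\asymp\mu^+/\tilde\mu$. The two steps have the same $\alpha$, so (15) gives $\mu^+/\tilde\mu\asymp\tilde\mu^+/\mu$. Both ratios are therefore comparable to $\Lambda^{1/2}$, where $\Lambda=\mu^+\tilde\mu^+/(\mu\tilde\mu)\ge c/r^2$. For small $\tau$ this proves the second bound in (16), and also $|\Delta y|\le Cr|\Delta y^+|$.

In both cases, (7) and (8) now yield
$$\|\Delta x^+\|\le(1-\alpha)\|\Delta x\|+Cr\big(|\Delta y|+|\Delta y^+|\big)\le Cr|\Delta y^+|.$$
For small $\tau$ the right side is at most $\kappa|\Delta y^+|$. □

**Proposition 4** *Assume (A3). Then $E_0$ meets every line parallel to $\bar v$ in a set of Hausdorff dimension zero, and $E_0$ has Lebesgue measure zero.*

*Proof* Fix such a line $\ell$. Any two of its points form a vertical pair, and Lemma 3 applies to their runs as long as the labels agree.

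A finite run from $E_0$ ends at a point with $s=0$. Suppose two such runs start on $\ell$ and have the same labels. Their endpoints form a vertical pair with $0=\Delta s=\Delta y(1+O(\tau))$. So $\Delta y=0$ there, and by (16) the starting points coincide. Hence only countably many points of $E_0\cap\ell$ have finite runs.

By Proposition 3, an infinite run from $E_0$ splits into *cycles*. A cycle consists of $l\ge0$ damped steps, with labels $j_1,\ldots,j_l$, followed by one unit step. Put $j_{l+1}=0$ and $m_i=j_i-j_{i+1}$, so that $j_1=m_1+\dots+m_l$. Let $r$ be the residual at the start of the cycle. We need two estimates.

First, for two consecutive damped steps, (15) gives $\alpha^+/\alpha\asymp\mu^{++}/\mu\ge c/r$. For the last damped step, (12) gives $1/\alpha\ge c/r$. Thus
$$\theta^{-m_i}\ge c/r,\qquad i=1,\ldots,l.\tag{17}$$

Second, let a vertical pair go through a cycle with the same labels. If $l\ge1$, then (15) gives $\mu^2,\tilde\mu^2\le C\tau\theta^{j_1}$ at the start of the cycle. By (14), $\mu,\tilde\mu\ge c$ where the unit step is taken. The factors in (16) telescope, so for small $\tau$,
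$$|\Delta y|_{\rm start}\le2\theta^{j_1/4}|\Delta y|_{\rm end}.\tag{18}$$
This also holds for $l=0$, where $j_1=0$.

Fix $t>0$, and choose an integer $\bar m\geq 1$ with $\sum_{m\ge\bar m}\theta^{tm/4}\le1/2$. By (13) and (17), there is $n_0$, independent of the run, such that all $m_i$ are at least $\bar m$ in every cycle after the first $n_0$. The labels of such a cycle are determined by $m_1,\ldots,m_l$ and one sign. Summing over all possibilities gives
$$\sum\theta^{tj_1/4}\le2\sum_{l\ge0}\Big(\sum_{m\ge\bar m}\theta^{tm/4}\Big)^l\le4.\tag{19}$$

Prescribe the labels of the first $n_0$ cycles, and let $A$ be the set of points of $E_0\cap\ell$ with infinite runs and these labels. Partition $A$ according to the labels of the next $n$ cycles. By (13) and (18), each part has diameter at most $C2^{n_0+n-2^n}\prod\theta^{j_1/4}$, the product being over these $n$ cycles. By (19), the sum of the $t$th powers of the diameters is at most
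$$\big(C2^{n_0+n-2^n}\big)^t4^n,$$
which tends to zero as $n\to\infty$. So $A$ has zero $t$-dimensional Hausdorff measure. There are countably many sets $A$, and $t>0$ is arbitrary. This proves the first assertion.

The map $u\mapsto u^+$ is Borel, hence so is $E_0$. The second assertion follows from Fubini's theorem. □

For polynomial equations, singular points are almost never hit, even without (A3). Put $d=\det\Phi'$ and $N_\alpha(u)=u-\alpha\Phi'(u)^{-1}\Phi(u)$.

**Lemma 4** *Let $\Phi$ be polynomial or, more generally, extend to a holomorphic mapping on $\mathbb C^p$. Then the starting points in $\mathbb R^p$ whose runs reach a point with singular Jacobian form a null set.*

*Proof* Fix stepsizes $\alpha_0,\ldots,\alpha_{n-1}$. Let $\Omega_0=\mathbb C^p$, let $T_0$ be the identity, and define
$$\Omega_{i+1}=\{u\in\Omega_i:d(T_i(u))\ne0\},\qquad T_{i+1}=N_{\alpha_i}\circ T_i\ \text{ on }\Omega_{i+1}.$$
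Suppose that $u=\lambda t\bar v+O(t^2)$ is real, with $\lambda>0$ fixed and $t\downarrow0$. Then (7) and (8) give $s(u)\ne0$ and
$$N_\alpha(u)=(1-\alpha/2)\lambda t\bar v+O(t^2).\tag{20}$$
Hence $d(T_i(t\bar v))\ne0$ for all $i\le n$ and all small $t>0$.

Removing the zeros of a nonzero holomorphic function does not disconnect a domain. By induction, $\Omega_n$ is connected. So $d\circ T_n$ cannot vanish on a nonempty open subset of $\mathbb R^p$, and being real analytic, it has a null set of real zeros. Finally, there are only countably many finite sequences of stepsizes. □

It remains to exclude jumps.

**Lemma 5** *Assume (A2). Then every step from $W$ ends in $V$.*

*Proof* Since $r^+<r$, it suffices to show that $u^+\in\mathscr O$. For any step from $W$, relations (7), (8) and (10) give $\|x^+\|\le C\tau(1+|y^+|)$, while $\|\Phi(u^+)\|<\tau$. If steps with $u^+\notin\mathscr O$ existed for a sequence of values $\tau\to0$, their endpoints would violate (A2). □

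We can now state the main result, in the original coordinates.

**Theorem 1** *Let $\bar u$ be a simple singular solution of (1) satisfying (A1) and (A2). For any $\sigma\in(0,3/4)$ and $\theta\in(0,1)$, there is a neighborhood $V$ of $\bar u$ with the following properties.*

*(a) Every run of Algorithm 1 started in $V$ either stops at a point of $V$ with singular Jacobian, or is infinite and converges to $\bar u$. In the latter case it has type I, II or III. In particular, $\alpha_k=1$ for all large $k$ if and only if $v^k\to0$.*

*(b) If $\Phi$ is polynomial, or extends holomorphically to $\mathbb C^p$, then the run is infinite and converges to $\bar u$ for almost every $u^0\in V$.*

*(c) If (A3) holds, then for every $u^0\in V$ outside a null set $E$, the run has type I: the unit stepsize is ultimately accepted, and the iterates converge to $\bar u$ along $\ker\Phi'(\bar u)$ with ratio $1/2$. The set $E$ meets every line parallel to $\ker\Phi'(\bar u)$ in a set of Hausdorff dimension zero.*

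*(d) If $\Pi\Phi''(\bar u)[v,v]\ne0$ for all $v\ne0$, then the run has type I for every $u^0\in V$ with nonsingular $\Phi'(u^0)$.*

*Proof* By Lemma 5, a run started in $V\setminus E_0$ enters $G$, and so has type I. A finite run from $E_0$ ends at a point of $V$ with $s=0$. An infinite one converges to $\bar u$ by Proposition 3, and Proposition 2 gives its type. For types I and II we have $v^k=u^{k+1}-u^k$ for large $k$, so $v^k\to0$. For type III this fails. This proves (a).

Assertion (b) follows from (a) and Lemma 4. Assertion (c) is Proposition 4 with $E=E_0$.

In case (d), the form $y^2+q(x)$ is positive definite. By (10) and (11), there are no unit inner steps for small $\tau$. By Proposition 3, all runs from $E_0$ are then finite. By (12), a damped inner step never ends at a point with $s=0$. So $E_0$ consists of singular points only. □

For analytic equations, part (c) has a version for remote starting points, which does not need (A2).

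**Corollary 1** *Let $\Phi$ be real analytic on $\mathbb R^p$. Let $\bar u$ be a simple singular solution satisfying (A3), and let $\Phi''(\bar u)[\bar v]$ be nonsingular. Then for almost every $u^0\in\mathbb R^p$, the run meets no singular Jacobian, and it has type I if it converges to $\bar u$.*

*Proof* Use the coordinates (6). Differentiating (2) gives
$$\Phi'(u)N_\alpha'(u)=(1-\alpha)\Phi'(u)-\alpha\Phi''(u)[v].$$
At $u=t\bar v$ we have $v=-t\bar v/2+O(t^2)$ by (20), so this matrix equals
$$(1-\alpha)\Phi'(0)+(1-\alpha/2)t\,\Phi''(0)[\bar v]+O(t^2).$$
For $\alpha<1$ its determinant is $(1-\alpha)^{p-1}(1-\alpha/2)t+O(t^2)$. For $\alpha=1$ it is nonsingular for small $t>0$ by hypothesis.

Thus $d^{2p}\det N_\alpha'$, which extends analytically to $\mathbb R^p$, is not identically zero. So $N_\alpha$ is a local diffeomorphism outside a null set, and preimages of null sets under $N_\alpha$ are null. There are countably many stepsizes. Hence almost every run avoids both $\{d=0\}$ and the null set $E_0$. An infinite run that converges to $0$ and is not of type I never enters $G$, so its late iterates lie in $E_0$. □

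## 5 Illustrations and an open question

Example 3 of [3] is the mapping
$$\Phi(u)=\big(u_1+\sqrt{15}\,u_2^2/2,\ \ u_1u_2+u_2^2/2\big),\qquad\bar u=0,\quad\bar v=(0,1).$$
Its Jacobian is singular on the parabola $u_1+u_2=\sqrt{15}\,u_2^2$. For each point $u$ of the open set
$$\{u:\ 0<u_1+u_2<\sqrt{15}\,u_2^2\},$$
the segment $(0,u]$ meets this parabola. So no starlike domain on which the Newton direction is uniquely defined contains any point of this set, although the set meets every neighborhood of $0$.

On the other hand, (A2) holds because $\Phi$ is quadratic. Condition (A3) holds because $v_1+v_2=0$ and $2v_1v_2+v_2^2=0$ imply $v=0$. The matrix $\Phi''(0)[\bar v]$ has determinant $-\sqrt{15}$. By Theorem 1(c), almost every starting point near $0$ yields a run of type I. By Corollary 1, the starting points in the whole plane whose runs converge to $0$ in any other way form a null set.

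The random test problems of [3] are quadratic as well. Parts (a) and (b) of Theorem 1 apply to all those with $\operatorname{rank}\Phi'(0)=p-1$ and $\Pi\Phi''(0)[\bar v,\bar v]\ne0$. For $p=2$, part (c) applies whenever, in addition, the form $\Pi\Phi''(0)$ is nondegenerate.

Examples 2–4 show that (A2) and corank one cannot be dropped from Theorem 1, and that (A3) cannot be dropped from part (c) under the smoothness assumption (A1). For polynomial equations violating (A3), we have proved convergence from almost every nearby point, but not ultimate acceptance of the unit stepsize. Whether runs of type III can then fill a set of positive measure remains open.
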